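\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\hilbert}{\mathcal{H}}
\newcommand{\id}{{\rm Id}}
\newcommand{\ii}{{\rm i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Order-Optimal Linear Convergence Rates for\\
Monotone Operator Splitting with Varying Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Douglas-Rachford splitting finds a zero of the sum of two maximally monotone operators. If one of them is $\sigma$-strongly monotone and $1/\beta$-cocoercive, its tight rate bounds give an iteration count proportional to $\sqrt{\kappa}$, where $\kappa=\beta/\sigma$. We determine how much can be gained by varying the step-size. The answer depends on a coupling constant $\chi\in[1,\sqrt{\kappa}]$, which measures the sensitivity of the primal and dual solutions and can stay bounded as $\kappa$ grows. An anchored Peaceman-Rachford method with periodic step-sizes reaches relative accuracy $\epsilon$ in $O(\chi(1+\log(\kappa/\chi^2))\log(\kappa/\epsilon))$ iterations. The operators need not be linear, commute, or be subdifferentials. For $\chi\geq2$ and $\epsilon\leq\kappa^{-2}$, this is optimal up to an absolute constant among all randomized splitting methods in high dimension. For the subclass of convex optimization problems, with $2\leq\chi\leq\sqrt{\kappa}/3$, the exponent of the rate is optimal up to a factor $O(\log\chi)$.
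\end{abstract}

\section{Introduction}

The Peaceman-Rachford and Douglas-Rachford methods began as alternating direction solvers for linear systems \cite{PR,DR}. Lions and Mercier \cite{LM} extended them to sums of monotone operators. Through duality \cite{Gabay}, their theory also covers the alternating direction method of multipliers (ADMM).

For constant step-sizes, the linear rates of these methods are well understood. Consider minimizing $f+g$, where $f$ is $\sigma$-strongly convex and $\beta$-smooth and $g$ is convex, and let $\kappa=\beta/\sigma$. Giselsson and Boyd \cite{GB} obtained the factor $(\sqrt{\kappa}-1)/(\sqrt{\kappa}+1)$ for optimal parameters, and Giselsson \cite{Gis15} gave quadratic examples that attain it. Tight factors for monotone operators are found in \cite{Gis17,RTBG}, and the recent variants in \cite{BR,BRT} exploit regularity of both operators. When one operator is strongly monotone and cocoercive and the other is only monotone, the optimized factors are $1-\Theta(1/\sqrt{\kappa})$. Lower bounds of order $\sqrt{\kappa}$ are also known for general methods with proximal oracles \cite{WS}.

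The examples in \cite{Gis15}, however, are only hard because the step-size is constant. Their two operators commute, and for commuting positive definite matrices a cycle of step-sizes reduces $\sqrt{\kappa}$ to $\log\kappa$, see \cite{PR,BVY}. This classical theory rests on a common eigenbasis. Some special noncommuting linear problems are treated in \cite{Widlund}. For general monotone operators, \cite{LT,ABDM} prove convergence under suitable convergent step-size sequences, but no acceleration. This raises two questions. Which nonlinear problems admit the exponential gain of the commuting case? And what is the best rate between the two extremes $\log\kappa$ and $\sqrt{\kappa}$?

This paper addresses both questions for a $\sigma$-strongly monotone and $1/\beta$-cocoercive operator plus a maximally monotone one. We introduce a coupling constant $\chi$. It bounds the response of the primal solution to a shift of one operator's argument, and the response of the dual solution to a shift of its value. The value $\chi=\sqrt{\kappa}$ is always valid, and the examples in \cite{Gis15} have $\chi=1$. For separable problems with linear constraints, $\chi$ is bounded in terms of the constraint matrix alone. Our main result is that, for $2\leq\chi\leq\sqrt{\kappa}$ and $\epsilon\leq\kappa^{-2}$, the dimension-free number of oracle calls needed for relative accuracy $\epsilon$ is
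\begin{align}
\Theta\left(\chi\Big(1+\log\frac{\kappa}{\chi^2}\Big)\log\frac1\epsilon\right).
\label{eq:main}
\end{align}
This is never of larger order than $\sqrt{\kappa}\log(1/\epsilon)$, and it is logarithmic in $\kappa$ when $\chi$ is bounded. The upper bound (Theorem~\ref{thm:upper}) is attained by Peaceman-Rachford splitting with anchoring and a step-size cycle that is fixed in advance. The lower bound (Theorem~\ref{thm:lower}) holds for all randomized methods with adaptive step-sizes. It also shows that methods with a single step-size remain limited to the rate $1-O(1/\sqrt{\kappa})$, already for $\chi=2$. The hard examples are not symmetric. Within convex optimization, our lower bound (Theorem~\ref{thm:convex}) is weaker by a factor $O(\log\chi)$, and we do not close this gap.

Several ingredients have precedents. Anchoring goes back to \cite{Browder,Halpern} and was combined with Peaceman-Rachford splitting in \cite{ZYS}. Each stage of our method approximates a step of the proximal method of multipliers \cite{Rock}. The comparison estimate in Lemma~\ref{lem:cycle} is of a kind used for nonlinear semigroups \cite{Kob}. For linear programming, \cite{CHTV} uses sensitivity bounds to obtain a first-order method that depends logarithmically on the cost and the right-hand side. Our lower bounds combine a Bernstein-Walsh inequality \cite{Walsh} with a reduction to Krylov spaces in the spirit of \cite{Nem,Chewi}.

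\section{Notation}

The symbol $\hilbert$ stands for a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$, and identity $\id$. We write $\Gamma_0(\hilbert)$ for the proper closed convex functions on $\hilbert$, and $\iota_{\mathcal X}$ for the indicator function of a set $\mathcal X$. The imaginary unit is $\ii$. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Preliminaries}

This section collects the operator concepts that we need, see \cite{BC}, and states the algorithm.

\begin{defin}[Monotonicity and cocoercivity]
A set-valued operator $A$ on $\hilbert$ is \emph{$\sigma$-strongly monotone} if $\langle x-x',y-y'\rangle\geq\sigma\|x-x'\|^2$ whenever $y\in Ax$ and $y'\in Ax'$. It is \emph{monotone} if this holds with $\sigma=0$, and \emph{maximally monotone} if in addition it has no proper monotone extension. An operator $A:\hilbert\to\hilbert$ is \emph{$1/\beta$-cocoercive} if $\langle x-x',Ax-Ax'\rangle\geq\frac1\beta\|Ax-Ax'\|^2$ for all $x,x'$.
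\end{defin}

If $f$ is $\sigma$-strongly convex and $\beta$-smooth, then $\nabla f$ is $\sigma$-strongly monotone and $1/\beta$-cocoercive. If $g\in\Gamma_0(\hilbert)$, then $\partial g$ is maximally monotone.

\begin{defin}[Resolvents]
For a maximally monotone $A$ and $\gamma>0$, the \emph{resolvent} is $J_{\gamma A}:=(\id+\gamma A)^{-1}$ and the \emph{reflected resolvent} is $R_{\gamma A}:=2J_{\gamma A}-\id$.
\end{defin}

The reflected resolvent is defined everywhere and nonexpansive, and
\begin{align}
R_{\gamma A}(x+\gamma y)=x-\gamma y\qquad\text{if }y\in Ax.
\label{eq:refl}
\end{align}
For $A=\partial g$, the resolvent is the proximal operator ${\rm prox}_{\gamma g}$.

\begin{alg}[Anchored Peaceman-Rachford splitting]
\label{alg}
Let $A$ be single-valued. Choose an integer $n\geq2$, step-sizes $\gamma_j>0$, and $x_0\in\hilbert$, and let $y_0=Ax_0$. In stage $j=1,2,\ldots$, put $\gamma=\gamma_j$ and
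\begin{align*}
p^0=x_{j-1}+\gamma y_{j-1},\qquad q^0=x_{j-1}-\gamma y_{j-1}.
\end{align*}
For $k=0,\ldots,3n-1$, iterate
\begin{align}
q^{k+1}&=\tfrac1nq^0+\left(1-\tfrac1n\right)R_{\gamma A}p^k,\label{eq:q}\\
p^{k+1}&=\tfrac1np^0+\left(1-\tfrac1n\right)R_{\gamma B}q^{k+1}.\label{eq:p}
\end{align}
End the stage with $x_j=J_{\gamma A}p^{3n}$ and $y_j=(p^{3n}-x_j)/\gamma=Ax_j$.
\end{alg}

\begin{rem}
With the anchor weight $1/n$ replaced by zero, \eqref{eq:q}--\eqref{eq:p} is the generalized Douglas-Rachford iteration of \cite{GB,Gis15} with relaxation parameter $\alpha=1$. Since $R_{\gamma A}p^0=q^0$, a stage costs $6n$ resolvent evaluations.
\end{rem}

\section{Linear convergence rates}

We consider the problem
\begin{align}
\text{find }x\in\hilbert\text{ such that }0\in Ax+Bx
\label{eq:prob}
\end{align}
under the following assumptions, where $\kappa:=\beta/\sigma$.

\begin{ass}~
\label{ass}
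\begin{enumerate}[(i)]
\item $A:\hilbert\to\hilbert$ is $\sigma$-strongly monotone and $1/\beta$-cocoercive, with $0<\sigma\leq\beta$.
\item $B$ is maximally monotone.
\item The pair $(A,B)$ is $\chi$-coupled (Definition~\ref{def:chi}), with $1\leq\chi\leq\sqrt{\kappa}$.
\end{enumerate}
\end{ass}

Under (i) and (ii), the operator $A+B(\cdot-a)$ is maximally and strongly monotone for every $a\in\hilbert$. Hence the perturbed problem
\begin{align*}
b\in Ax+B(x-a)
\end{align*}
has a unique solution $X(a,b)$ for all $a,b\in\hilbert$. Let $Y(a,b):=AX(a,b)$. The primal and dual solutions of \eqref{eq:prob} are $\bar x=X(0,0)$ and $\bar y=Y(0,0)$.

\begin{defin}[Coupling constant]
\label{def:chi}
The pair $(A,B)$ is \emph{$\chi$-coupled} if, for all $a,b\in\hilbert$,
\begin{align*}
\|X(a,b)-X(0,b)\|\leq\chi\|a\|,\qquad \|Y(a,b)-Y(a,0)\|\leq\chi\|b\|.
\end{align*}
\end{defin}

The constant is unchanged if $A$ and $B$ are multiplied by a common positive number. The next result shows that Assumption~\ref{ass}(iii) excludes no problem, and that $\chi$ can be far smaller than $\sqrt{\kappa}$.

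\begin{prp}
\label{prp:chi}
Suppose that Assumption~\ref{ass}(i)--(ii) holds. Then $(A,B)$ is $\chi$-coupled in each of the following cases.
\begin{enumerate}[(i)]
\item $\chi\langle x-x',Ax-Ax'\rangle\geq\|x-x'\|\|Ax-Ax'\|$ for all $x,x'$. This always holds with $\chi=\sqrt{\kappa}$.
\item $A=\nabla f$ with $f$ twice continuously differentiable, and at each point the Hessian has condition number at most $\chi^2$.
\item $(A,B)$ is an orthogonal direct sum of $\chi$-coupled pairs.
\item $A$ and $B$ are bounded, linear, and self-adjoint, $\langle Ax,Bx\rangle\geq0$ for all $x$, and $\chi=1$. This includes commuting pairs of such operators.
\item $\hilbert=\reals^d$, $A=\nabla f$ with $f(x)=\sum_if_i(x_i)$, $B=\partial\iota_{\{x:\,Cx=c\}}$ with $C$ of full row rank, and $\chi=1+\max_I\|C_I^{-1}C\|$. Here $C_I$ ranges over the invertible column submatrices of $C$.
\end{enumerate}
\end{prp}

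\begin{pf}
(i) Let $u=X(a,b)-X(0,b)$ and $v=Y(a,b)-Y(0,b)$. Monotonicity of $B$ gives $\langle u-a,-v\rangle\geq0$, so $\|u\|\|v\|\leq\chi\|a\|\|v\|$. Since $u=0$ if and only if $v=0$, we get $\|u\|\leq\chi\|a\|$. For $u=X(a,b)-X(a,0)$ and $v=Y(a,b)-Y(a,0)$, we instead have $\langle u,b-v\rangle\geq0$, which gives $\|v\|\leq\chi\|b\|$. The last claim is the geometric mean of the strong monotonicity and cocoercivity inequalities.

(ii) We have $Ax-Ax'=H(x-x')$, where $H$ is the mean Hessian on the segment. If $\lambda$ is the mean of the lower spectral bounds on the segment, then $\lambda\id\preceq H\preceq\chi^2\lambda\id$. The inequality in (i) follows by the same geometric mean.

(iii) The maps $X$ and $Y$ act blockwise. Add the squared inequalities.

(iv) Both $\|Ax\|$ and $\|Bx\|$ are at most $\|(A+B)x\|$. The two differences in Definition~\ref{def:chi} are $(A+B)^{-1}Ba$ and $A(A+B)^{-1}b$, and $(A+B)^{-1}B$ is the adjoint of $B(A+B)^{-1}$.

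(v) For each of the two pairs $(u,v)$ in (i), separability gives $u=Dv$ for some positive diagonal matrix $D$. Let $\Pi=DC^T(CDC^T)^{-1}C$. For the first pair, $Cu=Ca$ and $v\in{\rm range}\,C^T$, so $u=\Pi a$. For the second, $Cu=0$ and $v-b\in{\rm range}\,C^T$, so $v=(\id-\Pi^T)b$. The claim follows from the known bound $\|\Pi\|\leq\max_I\|C_I^{-1}C\|$, valid for every positive diagonal $D$, see \cite{TTY}.
\end{pf}

By (ii) and (iii), variations of scale between points or between blocks do not affect $\chi$. In (v), a totally unimodular $C$ gives $\chi\leq d+1$, whatever the functions $f_i$. This covers network flow problems.

\subsection{Primal splitting}

We use Algorithm~\ref{alg} with
\begin{align}
n=\lceil100\chi\rceil,\qquad L=1+\left\lfloor\log_4\frac{\kappa}{\chi^2}\right\rfloor,\qquad
\gamma_j=\frac{\chi}{\beta}\,4^{\dist(j,\,2L\mathbf{Z})}\quad(j\geq0).
\label{eq:param}
\end{align}
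The step-size is multiplied by four $L$ times, then divided by four $L$ times, and so on. We call a positive sequence with this periodic pattern, started at any phase, an \emph{$L$-cycle}. Note that
\begin{align}
4^{L-1}\leq\kappa/\chi^2<4^L.
\label{eq:L}
\end{align}

The analysis uses the primal and dual operators
\begin{align*}
M_{\rm p}x:=Ax+Bx,\qquad M_{\rm d}y:=A^{-1}y-B^{-1}(-y).
\end{align*}
They are strongly monotone with constants $\sigma$ and $1/\beta$. By the definition of $X$ and $Y$,
\begin{align}
b\in M_{\rm p}X(0,b),\qquad a\in M_{\rm d}Y(a,0).
\label{eq:shadow}
\end{align}
We need two lemmas. The first shows that a stage acts as an inexact proximal point step on $M_{\rm p}$ with step-size $n\gamma_j$, and simultaneously as one on $M_{\rm d}$ with step-size $n/\gamma_j$.

\begin{lem}
\label{lem:stage}
Suppose that Assumption~\ref{ass} and \eqref{eq:param} hold. There are $a_j,b_j\in\hilbert$, with $a_0=x_0-\bar x$ and $b_0=y_0-\bar y$, such that $x_j=X(a_j,b_j)$ for all $j\geq0$ and the following holds. Let
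\begin{align*}
\hat x_j=X(0,b_j),\qquad\hat y_j=Y(a_j,0),\qquad
\rho_j=\max\left(\|a_j\|/\sqrt{\gamma_j},\ \sqrt{\gamma_j}\|b_j\|\right).
\end{align*}
Then, for $j\geq1$,
\begin{align}
\|\hat x_j+n\gamma_jb_j-\hat x_{j-1}\|&\leq\tfrac{n\sqrt{\gamma_j}}{20}\max(\rho_{j-1},\rho_j),\label{eq:ep}\\
\|\hat y_j+\tfrac{n}{\gamma_j}a_j-\hat y_{j-1}\|&\leq\tfrac{n}{20\sqrt{\gamma_j}}\max(\rho_{j-1},\rho_j).\label{eq:ed}
\end{align}
\end{lem}

\begin{pf}
Since $-\bar y\in B\bar x$, we have $x_0=X(a_0,b_0)$. Fix $j\geq1$, and write $\gamma=\gamma_j$ and $m=3n$. For the analysis, perform one more iteration of \eqref{eq:q}--\eqref{eq:p}. Write $q^{m+1}=x'+\gamma y'$ with $y'\in Bx'$, and define
\begin{align*}
a_j=x_j-x',\qquad b_j=y_j+y'.
\end{align*}
Then $x_j=X(a_j,b_j)$ and $y_j=Y(a_j,b_j)$. By \eqref{eq:refl},
\begin{align*}
q^{m+1}-R_{\gamma A}p^m=\gamma b_j-a_j,\qquad p^m-R_{\gamma B}q^{m+1}=\gamma b_j+a_j.
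\end{align*}
Inserting this in \eqref{eq:q}--\eqref{eq:p} with $k=m$ gives
\begin{align*}
(x_{j-1}-x_j)-\gamma(y_{j-1}-y_j)&=n(\gamma b_j-a_j),\\
(x_{j-1}-x_j)+\gamma(y_{j-1}-y_j)&=n(\gamma b_j+a_j)+2\xi,
\end{align*}
where $2\xi=n(p^{m+1}-p^m)-(\gamma b_j+a_j)$. Hence
\begin{align}
x_{j-1}-x_j=n\gamma b_j+\xi,\qquad \gamma(y_{j-1}-y_j)=na_j+\xi.
\label{eq:pmm}
\end{align}

Next, we bound $\xi$. Let $E=\sqrt{\gamma}\max(\rho_{j-1},\rho_j)$. Since $\gamma_{j-1}/\gamma\in\{\frac14,4\}$,
\begin{align*}
\|a_j\|,\ \gamma\|b_j\|\leq E,\qquad\|a_{j-1}\|,\ \gamma\|b_{j-1}\|\leq2E.
\end{align*}
We have $b_{j-1}-y_{j-1}\in B(x_{j-1}-a_{j-1})$, so \eqref{eq:refl} gives
\begin{align*}
R_{\gamma B}(q^0-a_{j-1}+\gamma b_{j-1})=p^0-a_{j-1}-\gamma b_{j-1}.
\end{align*}
As $q^1=q^0$ and $R_{\gamma B}$ is nonexpansive, $\|p^1-p^0\|\leq\|R_{\gamma B}q^0-p^0\|\leq8E$. The map $p^k\mapsto p^{k+1}$ is $(1-1/n)^2$-Lipschitz, so $\|p^{m+1}-p^m\|\leq8e^{-6}E$. Therefore
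\begin{align*}
\|\xi\|\leq(4e^{-6}n+1)E\leq(n/100+1)E.
\end{align*}

Finally, Definition~\ref{def:chi} gives $\|x_k-\hat x_k\|\leq\chi\|a_k\|$ and $\|y_k-\hat y_k\|\leq\chi\|b_k\|$ for $k=j-1,j$. By \eqref{eq:pmm}, the left side of \eqref{eq:ep}, and $\gamma$ times the left side of \eqref{eq:ed}, are both at most $(3\chi+1+n/100)E\leq nE/20$.
\end{pf}

The second lemma shows that errors of this size do not accumulate along an $L$-cycle, however long it is. The idea is to compare each point on the ascending part of the cycle with the point that had the same step-size on the descending part.

\begin{lem}
\label{lem:cycle}
Let $M$ be $\mu$-strongly monotone with $\mu>0$ and $0\in M\bar w$. Suppose that $v_k\in Mw_k$ and $s_k>0$ for $k\geq0$, and that
\begin{align*}
w_k+s_kv_k=w_{k-1}+e_k\qquad(k\geq1).
\end{align*}
\begin{enumerate}[(i)]
\item For all $k\geq1$, $\|v_k\|\leq\|v_{k-1}\|+\|e_k\|/s_k$.
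\item Let $(s_k)$ be an $L$-cycle with $\max_ks_k\geq100/\mu$, and let $j\geq2L$. Suppose that $\sqrt{s_k}\|v_k\|\leq W$ for $j-2L\leq k\leq j$, and that $\|e_k\|\leq\sqrt{s_k}\,W/20$ for $j-2L<k\leq j$. Then $\sqrt{s_j}\|v_j\|\leq W/2$.
\end{enumerate}
\end{lem}

\begin{pf}
Monotonicity gives $\langle v_k-v_{k-1},e_k/s_k-v_k\rangle\geq0$. Thus $v_k$ lies in the ball whose diameter is the segment from $v_{k-1}$ to $e_k/s_k$, which implies (i).

For (ii), let $t$ be the index in $(j-2L,j]$ at which $s_t$ is largest. We repeatedly use that $\|u+u'\|\geq\max(\|u\|,\|u'\|)$ when $\langle u,u'\rangle\geq0$.

\emph{The largest step-size.} Strong monotonicity gives $\|w_{t-1}-\bar w\|\leq\|v_{t-1}\|/\mu$. Hence
\begin{align*}
s_t\|v_t\|\leq\|w_t-\bar w+s_tv_t\|=\|w_{t-1}-\bar w+e_t\|\leq\|v_{t-1}\|/\mu+\|e_t\|.
\end{align*}
Since $s_{t-1}=s_t/4$, this gives $\sqrt{s_t}\|v_t\|\leq2W/(\mu s_t)+W/20\leq W/10$.

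\emph{Decreasing step-sizes.} For $t<k\leq\min(j,t+L)$, we have $s_k=s_{k-1}/4$. By (i) and induction,
\begin{align*}
\sqrt{s_k}\|v_k\|\leq\tfrac12\sqrt{s_{k-1}}\|v_{k-1}\|+W/20\leq W/10.
\end{align*}
This proves the claim if $j\leq t+L$.

\emph{Increasing step-sizes.} If $j>t+L$, let $i=2(t+L)-j$. Then $t<i<t+L$ and $s_i=s_j$, so $\sqrt{s_j}\|v_i\|\leq W/10$. For $i<k\leq j$,
\begin{align*}
(w_k-w_i)+s_k(v_k-v_i)=(w_{k-1}-w_i)+e_k-s_kv_i.
\end{align*}
The two terms on the left have nonnegative inner product, so
\begin{align*}
\max\left(\|w_k-w_i\|,\ s_k\|v_k-v_i\|\right)\leq\|w_{k-1}-w_i\|+\|e_k\|+s_k\|v_i\|.
\end{align*}
By induction on $k$,
\begin{align*}
s_j\|v_j-v_i\|\leq\sum_{k=i+1}^j\left(\|e_k\|+s_k\|v_i\|\right).
\end{align*}
Among $s_{i+1},\ldots,s_j$, the value $s_j$ occurs once and each value $4^{-l}s_j$ with $l\geq1$ occurs at most twice. Thus $\sum s_k\leq\frac53s_j$ and $\sum\sqrt{s_k}\leq3\sqrt{s_j}$. We conclude that
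\begin{align*}
\sqrt{s_j}\|v_j\|\leq\tfrac83\sqrt{s_j}\|v_i\|+\tfrac{3}{20}W\leq\left(\tfrac{8}{30}+\tfrac3{20}\right)W\leq\tfrac12W.
\end{align*}
\end{pf}

\begin{thm}
\label{thm:upper}
Suppose that Assumption~\ref{ass} holds. Then Algorithm~\ref{alg} with the parameters \eqref{eq:param} satisfies, for all $j\geq0$,
\begin{align*}
\|x_j-\bar x\|\leq24\kappa^{5/2}\,2^{-\lfloor j/(2L)\rfloor}\|x_0-\bar x\|.
\end{align*}
The bound is halved in every cycle of $2L$ stages, at a cost of at most $1212\chi L$ resolvent evaluations. In particular, for $\epsilon\in(0,\frac12]$, $O(\chi L\log(\kappa/\epsilon))$ evaluations give $\|x_j-\bar x\|\leq\epsilon\|x_0-\bar x\|$.
\end{thm}

\begin{pf}
In view of \eqref{eq:shadow}, we can apply Lemma~\ref{lem:cycle} twice, with $(M,\mu,w_k,v_k,s_k)$ equal to
\begin{align*}
(M_{\rm p},\ \sigma,\ \hat x_k,\ b_k,\ n\gamma_k)\qquad\text{and}\qquad(M_{\rm d},\ 1/\beta,\ \hat y_k,\ a_k,\ n/\gamma_k).
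\end{align*}
Both step-size sequences are $L$-cycles. By \eqref{eq:param} and \eqref{eq:L}, their maxima satisfy $n4^L\chi/\beta\geq100/\sigma$ and $n\beta/\chi\geq100\beta$.

Let $j\geq2L$. By Lemma~\ref{lem:stage}, the hypotheses of Lemma~\ref{lem:cycle}(ii) hold in both cases with $W=\sqrt n\max_{j-2L\leq k\leq j}\rho_k$. The two conclusions together say that $\sqrt n\rho_j\leq W/2$. Hence
\begin{align*}
\rho_j\leq\tfrac12\max_{j-2L\leq k<j}\rho_k\qquad(j\geq2L).
\end{align*}
For the first cycle, Lemma~\ref{lem:cycle}(i) gives $\rho_j\leq2\rho_{j-1}+\frac1{20}\max(\rho_{j-1},\rho_j)$, so $\rho_j\leq\sqrt8\rho_{j-1}$. By induction,
\begin{align*}
\rho_j\leq8^L2^{-\lfloor j/(2L)\rfloor}\rho_0\qquad(j\geq0).
\end{align*}

It remains to convert this to distances. Since $A$ is $\beta$-Lipschitz and $\gamma_0\beta=\chi\geq1$, we have $\rho_0\leq\chi\|x_0-\bar x\|/\sqrt{\gamma_0}$. Further,
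\begin{align*}
\|x_j-\bar x\|\leq\|x_j-\hat x_j\|+\|\hat x_j-\bar x\|\leq\chi\|a_j\|+\frac{\|b_j\|}{\sigma}
\leq\left(\chi2^L\sqrt{\gamma_0}+\frac1{\sigma\sqrt{\gamma_0}}\right)\rho_j.
\end{align*}
The resulting constant is $8^L(\chi^22^L+\kappa)$. By \eqref{eq:L}, $2^L\leq2\sqrt{\kappa}/\chi$, so this constant is at most $8\kappa^{3/2}\cdot3\kappa$. A cycle costs $12nL\leq1212\chi L$ evaluations.
\end{pf}

\begin{rem}
For $\chi=\sqrt{\kappa}$, we get $L=1$ and $\gamma_0=1/\sqrt{\beta\sigma}$, which is the optimal constant step-size of \cite{GB}. As $\chi$ decreases, the stages become shorter and the step-sizes spread out. The numerical constants have not been optimized.
\end{rem}

\begin{rem}
The value of $\chi$ need not be known. The map $F=J_{B/\beta}(\id-A/\beta)$ is $\sqrt{1-1/\kappa}$-Lipschitz with fixed-point $\bar x$. Hence $r(x)=\|x-Fx\|$ lies between $\|x-\bar x\|/(2\kappa)$ and $2\|x-\bar x\|$. Try the values $1,2,4,\ldots$ for $\chi$, capped at $\sqrt{\kappa}$. Run each trial from $x_0$ for as long as Theorem~\ref{thm:upper} prescribes for accuracy $\epsilon/(16\kappa^2)$, and stop if $r(x)\leq\epsilon r(x_0)/(4\kappa)$. This test certifies accuracy $\epsilon$, and every valid trial value passes it. The total cost is still $O(\chi L\log(\kappa/\epsilon))$.
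\end{rem}

\subsection{Dual splitting (ADMM)}

Consider minimizing $f(x)+g(\mathcal Ax)$ under the assumptions of \cite{GB,Gis15}. That is, $f\in\Gamma_0(\hilbert)$ is $\sigma$-strongly convex and $\beta$-smooth, $g\in\Gamma_0(\mathcal K)$, and $\mathcal A:\hilbert\to\mathcal K$ is bounded and linear with $\|\mathcal A^*\mu\|\geq\theta\|\mu\|$ for some $\theta>0$. The dual problem is to minimize $d+g^*$, where $d=f^*\circ(-\mathcal A^*)$ is $\theta^2/\beta$-strongly convex and $\|\mathcal A\|^2/\sigma$-smooth \cite{GB}. The two resolvents are evaluated by solving the usual ADMM subproblems with penalty $\gamma$:
\begin{align*}
J_{\gamma\nabla d}z&=z+\gamma\mathcal A\argmin_x\left\{f(x)+\tfrac\gamma2\|\mathcal Ax+z/\gamma\|^2\right\},\\
J_{\gamma\partial g^*}z&=z-\gamma\argmin_y\left\{g(y)+\tfrac\gamma2\|y-z/\gamma\|^2\right\}.
\end{align*}
Theorem~\ref{thm:upper} therefore gives the following bound for an anchored ADMM with periodic penalties.

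\begin{cor}
Let $\hat\kappa=\|\mathcal A\|^2\beta/(\theta^2\sigma)$, and suppose that $(\nabla d,\partial g^*)$ is $\chi$-coupled with $1\leq\chi\leq\sqrt{\hat\kappa}$. Apply Algorithm~\ref{alg} to this pair, using the constants of $d$ in \eqref{eq:param}. Then the distance to the dual solution is reduced by a factor $\epsilon\in(0,\frac12]$ after $O(\chi(1+\log(\hat\kappa/\chi^2))\log(\hat\kappa/\epsilon))$ subproblems.
\end{cor}

\section{Tightness of rate bounds}

We now show that no method can improve the order of the rate in Theorem~\ref{thm:upper} when $\chi\geq2$. The competing methods are the following.

\begin{defin}[Splitting method]
A \emph{splitting method with $N$ calls} on $\reals^d$ makes $N$ oracle calls and returns a point $x$. In each call, it chooses $z\in\reals^d$, $\gamma>0$, and one of the answers $Az$, $J_{\gamma A}z$, $J_{\gamma B}z$. All choices, and the output, are measurable functions of the earlier answers and of a random seed.
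\end{defin}

There is no restriction on memory or arithmetic, and the query points need not lie in the span of earlier answers.

Our examples are \emph{block problems}. By this we mean that $\hilbert=(\reals^2)^{\mathcal I}$ for a finite set $\mathcal I$, that $Ax=A_0x-c$, and that $A_0$ and all $J_{\gamma B}$ are linear and block diagonal. Given operators $T_1,\ldots,T_N$, each of the form $A_0$, $(\id+\gamma A_0)^{-1}$, or $J_{\gamma B}$ with its own $\gamma$, define the Krylov spaces
\begin{align*}
\mathcal V_0={\rm span}\{c\},\qquad\mathcal V_k=\mathcal V_{k-1}+T_k\mathcal V_{k-1}.
\end{align*}
It suffices to prove lower bounds for these spaces.

\begin{prp}
\label{prp:krylov}
Suppose that a block problem satisfies Assumption~\ref{ass}, that $\bar x\neq0$, and that $\dist(\bar x,\mathcal V_N)\geq\epsilon\|\bar x\|$ for all choices of $T_1,\ldots,T_N$. Then there is a dimension $d$ with the following property. For every splitting method with $N$ calls on $\reals^d$, there is a problem that satisfies Assumption~\ref{ass} with the same constants and has a solution $\bar x'\neq0$, such that
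\begin{align*}
\|x-\bar x'\|\geq\tfrac\epsilon2\|\bar x'\|
\end{align*}
with probability at least $0.9$. This problem is a rotated direct sum of the block problem and copies of it with $c=0$. If the method uses a single step-size for $J_{\gamma B}$, the hypothesis is only needed for such choices of $T_1,\ldots,T_N$.
\end{prp}

\begin{pf}
Let $u$ be the first unit vector of $\reals^m$. On $\hilbert\otimes\reals^m\cong\reals^d$, let $\tilde Ax=(A_0\otimes\id)x-c\otimes u$, and let $\tilde B$ be the direct sum of $m$ copies of $B$. The solution is $\bar x\otimes u$. By linearity, the differences in Definition~\ref{def:chi} do not depend on $c$, so Assumption~\ref{ass} holds by Proposition~\ref{prp:chi}(iii). Run the method on $(U^T\tilde AU,U^T\tilde BU)$, where $U$ is a uniformly distributed orthogonal matrix. Each answer has the form $U^T\Phi(Uz)$, where $\Phi$ is $\tilde A$, $J_{\gamma\tilde A}$, or $J_{\gamma\tilde B}$.

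We generate $U$ gradually, as its values are needed, cf.\ \cite{Lu}. Suppose that $U$ has been revealed on a subspace $\mathcal L$, with image $\mathcal M$. By invariance of the uniform distribution, its restriction to $\mathcal L^\perp$ is conditionally a uniformly distributed isometry onto $\mathcal M^\perp$. This remains true after evaluating $U$ or $U^T$ at a vector determined by the revealed values and the seed. If $z\notin\mathcal L$, the component of $Uz$ in $\mathcal M^\perp$ can therefore be generated by projecting a fresh standard Gaussian vector $\eta$ onto $\mathcal M^\perp$ and rescaling. In all cases, $Uz\in\mathcal M+{\rm span}\{\eta\}$. Evaluating $U^T$ at $\Phi(Uz)$ then adds only $\Phi(Uz)$ to $\mathcal M$. Let $\eta_1,\ldots,\eta_{N+1}$ be the independent Gaussian vectors used for the $N$ query points and the output.

For $i\in\mathcal I$, block $i$ of each $\eta_k$ consists of two vectors in $\reals^m$. Let $Z_i$ be the span of these $2N+2$ vectors, and let $\mathcal N=\bigoplus_i\reals^2\otimes Z_i$. This space contains every $\eta_k$ and is invariant under every $T_k\otimes\id$, where $T_k$ corresponds to call $k$. By induction, $\mathcal M\subseteq\mathcal V_k\otimes u+\mathcal N$ after $k$ calls. Hence $Ux\in v\otimes u+\mathcal N$ for some $v\in\mathcal V_N$, and
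\begin{align*}
\|Ux-\bar x\otimes u\|\geq\|v-\bar x\|\min_i\dist(u,Z_i).
\end{align*}
The expectation of $1-\dist(u,Z_i)^2$ is at most $(2N+2)/m$. For large $m$, Markov's inequality and a union bound show that the minimum is at least $1/2$ with probability at least $0.9$. This probability is taken over $U$ and the seed, so the conclusion holds for some fixed $U$.
\end{pf}

In our examples, the elements of $\mathcal V_N$ are rational functions of a real block parameter. We bound them with the following discrete Bernstein-Walsh inequality.

\begin{lem}
\label{lem:walsh}
Let $D\geq1$ be an integer and let ${\rm Im}\,\tau_0>0$. There is a finite set $\Omega\subset\reals$, whose size depends only on $D$, such that every rational function $\psi$ of degree at most $D$ with $\psi(\tau_0)=1$ and without poles in $\reals$ satisfies
\begin{align*}
\bigg(\frac1{|\Omega|}\sum_{\tau\in\Omega}|\psi(\tau)|^2\bigg)^{1/2}\geq\frac12\prod_{\tau_*}\left|\frac{\tau_*-\tau_0}{\tau_*-\bar\tau_0}\right|.
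\end{align*}
The product is over the poles $\tau_*$ of $\psi$ in the open upper half-plane, with multiplicity.
\end{lem}

\begin{pf}
Choose $\varrho\in(0,1)$ and an integer $K\geq1$ with $((1+\varrho^K)/\varrho)^D\leq2$. The variable $\zeta=(\tau-\tau_0)/(\tau-\bar\tau_0)$ maps the upper half-plane to the unit disc. Let $\Omega$ correspond to the solutions of $\zeta^{DK+1}=-1$.

Write $\psi=Q(\zeta)/\prod_k(\zeta-\zeta_k)$ in lowest terms, with at most $D$ factors and $\deg Q\leq D$. Since $\psi(\tau_0)=1$, we have $|Q(0)|=\prod_k|\zeta_k|$. Put $w_k=\bar\zeta_k$ if $|\zeta_k|\leq1$, and $w_k=1/\zeta_k$ otherwise. For $|\zeta|=1$,
\begin{align*}
|\zeta-\zeta_k|=\max(1,|\zeta_k|)\,|1-w_k\zeta|,\qquad|1-\varrho w_k\zeta|\geq\varrho|1-w_k\zeta|.
\end{align*}
Consequently, the polynomial
\begin{align*}
G(\zeta)=Q(\zeta)\prod_k\frac{1-(\varrho w_k\zeta)^K}{1-\varrho w_k\zeta}
\end{align*}
satisfies $|G|\leq2|\psi|\prod_k\max(1,|\zeta_k|)$ at the nodes. As $\deg G\leq DK$, its mean over the nodes equals $G(0)=Q(0)$. The mean of $|\psi|$ over $\Omega$ is thus at least $\frac12\prod_k\min(1,|\zeta_k|)$, and so is its root mean square.
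\end{pf}

\subsection{Monotone inclusions}

Let $2\leq\chi\leq\sqrt{\kappa}$, and let $L$ be as in \eqref{eq:param}. Identify $\reals^2$ with the complex plane and define
\begin{align*}
h_l=4^l\chi\sigma e^{\ii\phi},\qquad\phi=\arccos(1/\chi),\qquad l=0,\ldots,L-1.
\end{align*}
Let $\Omega_l$ be the set from Lemma~\ref{lem:walsh} with $\tau_0=\ii h_l$ and $D=N+1$. The example has one block for each $l$ and each $\tau\in\Omega_l$, on which
\begin{align}
Ax=h_lx-(h_l+\ii\tau),\qquad Bx=\ii\tau x.
\label{eq:ex1}
\end{align}
The solution equals $1$ in every block.

The operator $B$ is skew, hence maximally monotone. We have ${\rm Re}\,h_l\geq\sigma$ and, by \eqref{eq:L}, $|h_l|^2/{\rm Re}\,h_l=4^l\chi^2\sigma\leq\beta$. Each block satisfies the inequality in Proposition~\ref{prp:chi}(i). By Proposition~\ref{prp:chi}(iii), Assumption~\ref{ass} holds.

\begin{thm}
\label{thm:lower}
Let $2\leq\chi\leq\sqrt{\kappa}$ and $N\geq0$. There is a dimension $d$ such that the following holds for every splitting method with $N$ calls on $\reals^d$.
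\begin{enumerate}[(i)]
\item For some problem that satisfies Assumption~\ref{ass} and has $\bar x\neq0$, with probability at least $0.9$,
\begin{align*}
\|x-\bar x\|\geq\frac14\exp\left(-\frac{6N}{\chi L}\right)\|\bar x\|.
\end{align*}
\item If the method uses the same $\gamma$ in all calls to $J_{\gamma B}$, then for some such problem, with probability at least $0.9$,
\begin{align*}
\|x-\bar x\|\geq\frac1{4\sqrt L}\exp\left(-\frac{5N}{\sqrt{\kappa}}\right)\|\bar x\|.
\end{align*}
\end{enumerate}
\end{thm}

\begin{pf}
Consider \eqref{eq:ex1} and any $v\in\mathcal V_N$. Let $\gamma_1,\ldots,\gamma_{N'}$ be the step-sizes of those $T_k$ that are resolvents of $B$. On the blocks with a given $l$, the remaining $T_k$ are multiplications by numbers that do not depend on $\tau$. By induction, block $(l,\tau)$ of $\bar x-v$ equals
\begin{align*}
\psi_l(\tau)=1-\frac{(h_l+\ii\tau)P_l(\tau)}{\prod_{k=1}^{N'}(1+\ii\gamma_k\tau)}
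\end{align*}
for a polynomial $P_l$ of degree at most $N'$. The finite poles are among the points $\ii/\gamma_k$. Since $h_l$ is not real, $\psi_l(\ii h_l)=1$. By Lemma~\ref{lem:walsh}, the root mean square $\epsilon_l$ of $|\psi_l|$ over $\Omega_l$ satisfies
\begin{align*}
\epsilon_l\geq\frac12\prod_{k=1}^{N'}\left|\frac{1-\gamma_kh_l}{1+\gamma_kh_l}\right|.
\end{align*}
With $t_l=\gamma|h_l|$, and using ${\rm artanh}\,y\leq1.1y$ on $[0,\frac12]$, we get
\begin{align}
-\log\left|\frac{1-\gamma h_l}{1+\gamma h_l}\right|={\rm artanh}\,\frac{2t_l}{\chi(1+t_l^2)}\leq\frac{2.2}{\chi}\min(t_l,1/t_l).
\label{eq:gain}
\end{align}
The sets $\Omega_l$ have equal size, so $\|\bar x-v\|^2/\|\bar x\|^2=\frac1L\sum_l\epsilon_l^2$.

\emph{Case (i).} The $t_l$ form a geometric sequence with ratio four, so $\sum_l\min(t_l,1/t_l)\leq8/3$. The sum of \eqref{eq:gain} over $l$ is thus at most $6/\chi$ for every $\gamma$. The inequality between the arithmetic and geometric means gives
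\begin{align*}
\frac{\|\bar x-v\|}{\|\bar x\|}\geq\prod_l\epsilon_l^{1/L}\geq\frac12\exp\left(-\frac{6N}{\chi L}\right).
\end{align*}

\emph{Case (ii).} Since $t_{L-1}/t_0=4^{L-1}$, one of $t_0$ and $1/t_{L-1}$ is at most $2^{1-L}\leq2\chi/\sqrt{\kappa}$. For the corresponding $l$, \eqref{eq:gain} is at most $5/\sqrt{\kappa}$. Hence
\begin{align*}
\frac{\|\bar x-v\|}{\|\bar x\|}\geq\frac{\epsilon_l}{\sqrt L}\geq\frac1{2\sqrt L}\exp\left(-\frac{5N}{\sqrt{\kappa}}\right).
\end{align*}
In both cases, Proposition~\ref{prp:krylov} completes the proof.
\end{pf}

Part (ii) shows that the step-size must vary if a small $\chi$ is to be exploited. Momentum, anchoring, and other uses of past iterates cannot replace this. Part (i) gives \eqref{eq:main}.

\begin{cor}
Let $2\leq\chi\leq\sqrt{\kappa}$ and $0<\epsilon\leq\kappa^{-2}$. Let $N(\epsilon)$ be the least $N$ such that, in every dimension, some splitting method with $N$ calls achieves $\|x-\bar x\|\leq\epsilon\|\bar x\|$ with probability at least $1/2$ on each problem that satisfies Assumption~\ref{ass}. Then
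\begin{align*}
N(\epsilon)=\Theta\left(\chi\Big(1+\log\frac{\kappa}{\chi^2}\Big)\log\frac1\epsilon\right).
\end{align*}
\end{cor}

\begin{pf}
The upper bound is Theorem~\ref{thm:upper} with $x_0=0$. Theorem~\ref{thm:lower}(i) gives $N(\epsilon)\geq\frac{\chi L}6\log\frac1{4\epsilon}$. This is at least $\frac{\chi L}{12}\log\frac1\epsilon$, since $\epsilon\leq1/16$.
\end{pf}

\subsection{Convex optimization}

The operators in \eqref{eq:ex1} are not subdifferentials. We next give a convex quadratic example. It shows that, up to a factor $\log\chi$, the product of $\chi$ and $\log\kappa$ is unavoidable in optimization as well.

Let $2\leq\chi\leq\sqrt{\kappa}/3$, and put
\begin{align*}
\delta=\frac1\chi,\qquad S=1+\left\lfloor\log_{64}\frac{\kappa}{9\chi^2}\right\rfloor,\qquad
\lambda_l=3S^2\chi^2\sigma4^l\quad(l=0,\ldots,S-1).
\end{align*}
For $\omega\in(0,\infty]$, let $r(\omega)\in(0,1]$ solve $1/r-r=2S/\omega$. Let $\Omega$ be the set from Lemma~\ref{lem:walsh} with $\tau_0=\ii r(\delta)$ and $D=4N+4$. The example has one block for each $l$ and each $\tau\in\Omega$. With $s=2S\tau/(1+\tau^2)\in[-S,S]$, this block is $A=\nabla f$ and $B=\partial g$, where
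\begin{align}
f(x)=\frac{\lambda_l}2\left((x_1+sx_2)^2+\delta^2x_2^2\right)-\lambda_l(s^2+\delta^2)x_2,\qquad g=\iota_{\{x_1=0\}}.
\label{eq:ex2}
\end{align}
The solution equals $(0,1)$ in every block.

\begin{prp}
The block problem \eqref{eq:ex2} satisfies Assumption~\ref{ass}.
\end{prp}

\begin{pf}
The Hessian of $f$ is $\lambda_lH(s)$, where
\begin{align*}
H(s)=\begin{pmatrix}1&s\\s&s^2+\delta^2\end{pmatrix}.
\end{align*}
The matrix $H(s)$ has determinant $\delta^2$ and trace at most $3S^2$, so its eigenvalues lie in $[\delta^2/(3S^2),3S^2]$. All Hessian eigenvalues are therefore at least $\sigma$. Since $S\leq2^{S-1}$, they are at most $9S^44^{S-1}\chi^2\sigma\leq9\cdot64^{S-1}\chi^2\sigma\leq\beta$.

With $\nu=s/(s^2+\delta^2)$, solving the perturbed problem in one block gives
\begin{align*}
X(a,b)-X(0,b)=a_1(1,-\nu),\qquad Y(a,b)-Y(a,0)=b_2(\nu,1),
\end{align*}
where $a_1$ and $b_2$ denote coordinates. As $|\nu|\leq\chi/2$ and $1+\chi^2/4\leq\chi^2$, each block is $\chi$-coupled. So is their direct sum.
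\end{pf}

\begin{thm}
\label{thm:convex}
Let $2\leq\chi\leq\sqrt{\kappa}/3$ and $N\geq0$. There is a dimension $d$ such that the following holds for every splitting method with $N$ calls on $\reals^d$. There are a quadratic $f$ and an indicator function $g$ of a subspace such that $(\nabla f,\partial g)$ satisfies Assumption~\ref{ass}, $\bar x\neq0$, and with probability at least $0.9$,
\begin{align*}
\|x-\bar x\|\geq\frac14\exp\left(-\frac{162(N+1)\log\chi}{\chi\log\kappa}\right)\|\bar x\|.
\end{align*}
\end{thm}

\begin{pf}
Consider \eqref{eq:ex2}. In every block, $J_{\gamma B}$ is the projection onto the second coordinate. With $t_l=\gamma\lambda_l$,
\begin{align*}
\det(\id+t_lH(s))=t_l(s^2+\omega_l^2),\qquad\omega_l:=\sqrt{(1+1/t_l)(1+\delta^2t_l)}\geq1.
\end{align*}
The entries of $(\id+t_lH(s))^{-1}$ are thus polynomials in $s$ of degree at most two, divided by $s^2+\omega_l^2$. The entries of $H(s)$ are polynomials of degree at most two.

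Let $v\in\mathcal V_N$ and fix $l$. By induction, the second coordinate of $\bar x-v$ is $1-(s^2+\delta^2)P_l(s)$, where $P_l$ is rational. The poles of this expression are contained, with multiplicity, in at most $N+1$ pairs $\pm\ii\omega$. Each resolvent of $A$ contributes a pair with $\omega=\omega_l$. Each use of $A_0$, and the factor $s^2+\delta^2$, contributes a double pole at infinity, which we count as $\omega=\infty$.

Substituting $s=2S\tau/(1+\tau^2)$ gives a rational function $\psi_l(\tau)$ of degree at most $4N+4$. The point $\tau_0$ corresponds to $s=\ii\delta$, and $\delta<1\leq\omega$, so $\psi_l(\tau_0)=1$. In the upper half-plane, the pair $\pm\ii\omega$ corresponds to $\ii r(\omega)$ and $\ii/r(\omega)$. Its contribution to the product in Lemma~\ref{lem:walsh} is at least
\begin{align*}
\frac{1-y}{1+y}\cdot\frac{1-y'}{1+y'},\qquad y=\frac{r(\delta)}{r(\omega)},\quad y'=r(\delta)r(\omega).
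\end{align*}
From $r(\delta)\leq\delta/(2S)$ and $1\leq1/r(\omega)\leq1+2S/\omega$, we get
\begin{align*}
y\leq\delta\left(\frac1{2S}+\frac1\omega\right)\leq\frac34,\qquad y'\leq\frac{\delta}{2S}.
\end{align*}
Since $(1-y)/(1+y)\geq e^{-3y}$ on $[0,\frac34]$, the contribution is at least $\exp(-3\delta(1/\omega+1/S))$.

We average the exponent over $l$. Let $\ell=\log_2\chi\geq1$. For a resolvent of $A$, we have $1/\omega_l\leq\min(\sqrt{t_l},1,\chi/\sqrt{t_l})$, and $\sqrt{t_l}$ doubles with $l$. Hence $\sum_l1/\omega_l\leq2+(\ell+1)+2$. For every pair, including those with $\omega_l=\infty$, it follows that
\begin{align*}
\frac1S\sum_{l=0}^{S-1}\left(\frac1{\omega_l}+\frac1S\right)\leq\min\left(2,\frac{7\ell}S\right)\leq\frac{9\ell}{\ell+S}\leq\frac{54\log\chi}{\log\kappa}.
\end{align*}
The last step uses $\kappa<9\chi^264^S$, which gives $\log_2\kappa\leq6(\ell+S)$. As in the proof of Theorem~\ref{thm:lower}(i), Lemma~\ref{lem:walsh} and the geometric mean over $l$ now yield
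\begin{align*}
\frac{\|\bar x-v\|}{\|\bar x\|}\geq\frac12\exp\left(-\frac{162(N+1)\log\chi}{\chi\log\kappa}\right).
\end{align*}
Proposition~\ref{prp:krylov} completes the proof, since direct sums and rotations preserve the form of $f$ and $g$.
\end{pf}

\begin{rem}
Theorems~\ref{thm:upper} and \ref{thm:convex} both apply to the problem class of \cite{Gis15} with $\mathcal A=\id$. For $2\leq\chi\leq\sqrt{\kappa}/3$, their exponents differ by a factor of order $L\log\chi/\log\kappa=O(\min(L,\log\chi))$. They are of the same order when $\chi$ is bounded and when $\chi$ is proportional to $\sqrt{\kappa}$. We do not know which of them is sharp for convex problems in between.
\end{rem}

\section{Conclusion}

We have studied monotone inclusions in which one operator is strongly monotone and cocoercive. For coupling constants $2\leq\chi\leq\sqrt{\kappa}$, the best dimension-free linear rate of any splitting method is $1-\Theta(1/(\chi(1+\log(\kappa/\chi^2))))$ per call. It is attained by Peaceman-Rachford splitting with anchoring and a periodic step-size. The square root dependence on $\kappa$ in the constant step-size theory and the logarithmic dependence in the classical commuting theory are the two ends of this formula. For convex optimization, we have determined the exponent up to a factor $O(\log\chi)$ when $2\leq\chi\leq\sqrt{\kappa}/3$.

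\begin{thebibliography}{99}

\bibitem{ABDM} F. Atenas, H. H. Bauschke, M. N. Dao, and M. K. Tam. Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv:2507.07428, 2025.

\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.

\bibitem{BVY} G. Birkhoff, R. S. Varga, and D. Young. Alternating direction implicit methods. \emph{Advances in Computers}, 3:189--273, 1962.

\bibitem{BR} L. Brice\~no-Arias and F. Rold\'an. Optimal leveraging of smoothness and strong convexity for Peaceman--Rachford splitting. arXiv:2601.12190, 2026.

\bibitem{BRT} L. Brice\~no-Arias, F. Rold\'an, and A. Taylor. Douglas--Rachford algorithm with relaxed resolvents. arXiv:2611.21377, 2026.

\bibitem{Browder} F. E. Browder. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. \emph{Arch. Rational Mech. Anal.}, 24, 1967.

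\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. In \emph{Proc. FOCS}, 2023.

\bibitem{CHTV} R. Cole, C. Hertrich, Y. Tao, and L. A. V\'egh. A first order method for linear programming parameterized by circuit imbalance. In \emph{Proc. IPCO}, 2024.

\bibitem{DR} J. Douglas and H. H. Rachford. On the numerical solution of heat conduction problems in two and three space variables. \emph{Trans. Amer. Math. Soc.}, 82:421--439, 1956.

\bibitem{Gabay} D. Gabay. Applications of the method of multipliers to variational inequalities. In M. Fortin and R. Glowinski, editors, \emph{Augmented Lagrangian Methods}. North-Holland, 1983.

\bibitem{Gis15} P. Giselsson. Tight linear convergence rate bounds for Douglas-Rachford splitting and ADMM. arXiv:1503.00887, 2015.

\bibitem{Gis17} P. Giselsson. Tight global linear convergence rate bounds for Douglas-Rachford splitting. \emph{J. Fixed Point Theory Appl.}, 19, 2017.

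\bibitem{GB} P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control}, 62:532--544, 2017.

\bibitem{Halpern} B. Halpern. Fixed points of nonexpanding maps. \emph{Bull. Amer. Math. Soc.}, 73:957--961, 1967.

\bibitem{Kob} Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. \emph{J. Math. Soc. Japan}, 27, 1975.

\bibitem{LM} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16:964--979, 1979.

\bibitem{LT} D. A. Lorenz and Q. Tran-Dinh. Non-stationary Douglas-Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence. arXiv:1801.03765, 2018.

\bibitem{Lu} Y. M. Lu. Householder dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. \emph{IEEE Trans. Inform. Theory}, 67, 2021.

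\bibitem{Nem} A. S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8:153--175, 1992.

\bibitem{PR} D. W. Peaceman and H. H. Rachford. The numerical solution of parabolic and elliptic differential equations. \emph{J. Soc. Indust. Appl. Math.}, 3:28--41, 1955.

\bibitem{Rock} R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Math. Oper. Res.}, 1:97--116, 1976.

\bibitem{RTBG} E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. \emph{SIAM J. Optim.}, 30, 2020.

\bibitem{TTY} M. J. Todd, L. Tun\c{c}el, and Y. Ye. Characterizations, bounds, and probabilistic analysis of two complexity measures for linear programming problems. \emph{Math. Program.}, 90, 2001.

\bibitem{Walsh} J. L. Walsh. \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society, 1935.

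\bibitem{Widlund} O. B. Widlund. On the rate of convergence of an alternating direction implicit method in a noncommutative case. \emph{Math. Comp.}, 20:500--515, 1966.

\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{ZYS} G. Zhang, Y. Yuan, and D. Sun. An efficient HPR algorithm for the Wasserstein barycenter problem with $O({\rm Dim(P)}/\varepsilon)$ computational complexity. arXiv:2211.14881, 2022.

\end{thebibliography}

\end{document}
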